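\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\title{\bfseries The slowest agreement in asynchronous bounded confidence dynamics with adaptive inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the asynchronous bounded confidence model of Su, Wang, Chen and Shen, a random subset of $n$ agents meets at each step, and every participant has an inertial coefficient anywhere in $[\alpha,1-\alpha]$, where $\alpha\le 1/n$. We ask how much the agents can obstruct agreement by choosing these coefficients in response to the opinions. For large $n$ and pairwise meetings, we show that being as stubborn as possible is far from the worst they can do. Without noise, and starting within the confidence threshold, maximal inertia contracts the mean diameter at a rate of order $\alpha/n$, whereas the slowest rate has order exactly $\alpha/n^{3/2}$. It is attained by a memoryless rule in which agents defer to the more radical members of their own party. If all meetings have at least three participants, maximal inertia is the slowest rule up to constants. For an arbitrary law of the meeting size we determine the slowest rate within a factor $O(\log n)$. For pairwise meetings and small zero-mean bounded noise of fixed shape and amplitude $\delta$, the worst limiting mean diameter under full confidence has order $\min\{1,\delta n^{3/4}/\alpha\}$. For a confidence threshold $\epsilon\le 1/2$, the worst-case lifetime of an initial consensus drops from at least exponential to polynomial when $\delta$ passes the order $\alpha\epsilon n^{-3/4}$.
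\end{abstract}

\textbf{Keywords}: adaptive inertia, asynchronous, bounded confidence, convergence rate, noise, Muller's ratchet

\section{Introduction}

Bounded confidence models describe agents who compromise with those whose opinions are close to their own. All agents update together in the Hegselmann--Krause (HK) model \cite{HK}, and one random pair updates in the Deffuant--Weisbuch (DW) model \cite{DW}. To study synchronization by noise, Su, Wang, Chen and Shen \cite{SWCS} placed both in one asynchronous model. Two of its features matter here. The number of communicating agents has an arbitrary law. Also, the weight $\alpha_i(t)$ that an agent gives to its own opinion is only required to lie in $[\alpha,1-\alpha]$, with $\alpha\le1/n$. This weight must be allowed to depend on the opinions, since that is how the HK model is recovered. It is then natural to ask what the agents can do with such freedom. They cannot choose whom they meet, and they must concede something at every meeting. Is conceding as little as possible the slowest way to agree?

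Sharp rates for random averaging are known when the weights do not depend on the state; see Boyd et al.\ \cite{Boyd}, Fagnani and Zampieri \cite{FZ}, and Elboim, Peres and Peretz \cite{EPP}. For state-dependent weights, Touri and Langbort \cite{TL} gave conditions for almost sure convergence. Chazelle and Wang \cite{CW} introduced synchronous HK systems whose inertias may be reset arbitrarily at each step, and bounded their kinetic energy. Haeupler et al.\ \cite{HKRS} studied gossip against a different adversary, who corrupts nodes. None of these works gives the worst-case rate in the present model. The contraction estimate in \cite{SWCS} waits until the two extreme agents communicate at $\binom n2$ consecutive steps. For pairwise meetings this event has probability $\exp\{-\Theta(n^2\log n)\}$, and the noise amplitude admitted there is correspondingly small.

In this paper we determine the worst case for large $n$. Consider first the noise-free system with all opinions within the confidence threshold. For pairwise meetings, the largest expected time to halve the diameter has order $n^{3/2}/\alpha$, while the time constant under maximal inertia is only of order $n/\alpha$. The slowest agents are therefore sometimes as compliant as the model permits. For meetings of any fixed size $k\ge3$ this effect disappears, and the answer is $n/(k\alpha)$. Next we add small noise of amplitude $\delta$ to the pairwise model. Under full confidence, adaptive inertia amplifies it to a mean diameter of order $\min\{1,\delta n^{3/4}/\alpha\}$, and no further. For a confidence threshold $\epsilon\le1/2$, the noise that a synchronized group withstands for exponentially long times, whatever the inertia, has order $\alpha\epsilon n^{-3/4}$.

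The mechanism is related to Muller's ratchet with tournament selection, introduced by Gonz\'alez Casanova, Smadi and Wakolbinger \cite{GSW}. Near criticality, Igelbrink et al.\ \cite{IGSW} proved a square-root law for the extinction time of its fittest class. In our slow rule each party behaves like such a ratchet at its critical point. We must, however, control an unlimited succession of extinctions, continuous opinions and noise, and show that no other rule does better. The proofs are self-contained.

Section \ref{sec:model} describes the model. Section \ref{sec:main} states and proves the results. Section \ref{sec:ex} gives two illustrative examples, and Section \ref{sec:con} concludes.

\section{Model description and preliminaries}\label{sec:model}

Let $\V=\{1,\ldots,n\}$, $x(t)\in[0,1]^n$, $\epsilon\in(0,1]$ and $\alpha\in(0,1/n]$. The communicating set $\U(t)$ has size $k$ with probability $p_k$, where $p_0+p_1<1$, and is uniform given its size. For $i\in\U(t)$ put
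$\mathcal N_i(t)=\{j\in\U(t)\setminus\{i\}:|x_j(t)-x_i(t)|\le\epsilon\}$. The model of \cite{SWCS} is
\begin{align}
\tilde x_i(t)&=\begin{cases}\alpha_i(t)x_i(t)+\dfrac{1-\alpha_i(t)}{|\mathcal N_i(t)|}\displaystyle\sum_{j\in\mathcal N_i(t)}x_j(t),& i\in\U(t),\ \mathcal N_i(t)\ne\emptyset,\\ x_i(t),&\text{otherwise},\end{cases}\label{model1}\\
x_i(t+1)&=\big(\tilde x_i(t)+\xi_i(t+1)\big)_{[0,1]},\label{model2}
\end{align}
where $(\cdot)_{[0,1]}$ is the projection onto $[0,1]$. The noise is $\xi_i(t)=\delta\omega_i(t)$, where $\delta\ge0$ and the $\omega_i(t)$ are copies of a variable $\omega$ with $|\omega|\le1$, $\E\omega=0$ and $\E\omega^2>0$. All the sets $\U(t)$ and variables $\omega_i(t)$ are independent.

\begin{defn}
An \emph{inertia rule} chooses each $\alpha_i(t)\in[\alpha,1-\alpha]$ as a measurable function of $\U(t)$ and of the history up to and including $x(t)$.
\end{defn}

\begin{defn}
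Fix a partition of $\V$ into two \emph{parties} $\V_+$ and $\V_-$ whose sizes differ by at most one. The \emph{partisan rule} is the following. If $\U(t)$ is a pair inside $\V_+$, the agent with the strictly lower opinion takes $\alpha_i(t)=\alpha$. If $\U(t)$ is a pair inside $\V_-$, the agent with the strictly higher opinion takes $\alpha_i(t)=\alpha$. In all other cases $\alpha_i(t)=1-\alpha$.
\end{defn}

Write $d(x)=\max x-\min x$, $d_\V(t)=d(x(t))$ and $z_+=\max\{z,0\}$. When $\delta=0$, $d_\V(t)$ is nonincreasing. In one-step estimates we condition on the past and write $x,\tilde x,x'$ for $x(t),\tilde x(t),x(t+1)$, and $d$ for $d(x)$.

Throughout, $n\ge n_0$. The number $n_0$ and the positive constants $c,C$, which may change from one occurrence to the next, depend only on the law of $\omega$. When $\delta=0$ they are absolute.

\section{Main Results}\label{sec:main}

We first find the slowest contraction without noise. The two potential functions built for that purpose then give the response to noise.

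\subsection{The slowest contraction of the noise-free system}

Denote
\[
\kappa=\sum_{k\ge3}kp_k,\quad \Lambda=\log\Big(3+\frac{p_2}{\kappa}\Big),\quad
\gamma=\frac\alpha n\Big(\frac{p_2}{\sqrt n}+\frac\kappa\Lambda\Big),\quad
\Gamma=\frac\alpha n\Big(\frac{p_2}{\sqrt n}+\kappa\Big),
\]
with $\kappa/\Lambda=0$ if $\kappa=0$. Always $\gamma\le\Gamma\le C\gamma\log n$. Moreover $\Gamma\le2\gamma$ if $\kappa\le p_2/\sqrt n$ or $\kappa\ge p_2$.

\begin{thm}\label{thm:rate}
Let $\delta=0$ and $n\ge n_0$.
\begin{enumerate}
\item[(i)] For every inertia rule and every initial state with $d_\V(0)\le\epsilon$,
\[\E d_\V(t)\le2e^{-c\gamma t}d_\V(0),\qquad t\ge0.\]
\item[(ii)] For the partisan rule, started from $x_i(0)=\epsilon$ on $\V_+$ and $x_i(0)=0$ on $\V_-$,
\[\E d_\V(t)\ge e^{-C\Gamma t}d_\V(0),\qquad t\ge0.\]
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:half}
Let $\delta=0$, $n\ge n_0$ and $T=\inf\{t:d_\V(t)\le d_\V(0)/2\}$. The supremum of $\E T$ over inertia rules and initial states with $0<d_\V(0)\le\epsilon$ has order
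\[
\frac{n^{3/2}}\alpha\quad\text{if }p_2=1,\qquad\qquad \frac n{k\alpha}\quad\text{if }p_k=1\text{ for some }3\le k\le n.
\]
\end{cor}

When $p_2=0$ the partisan rule is simply $\alpha_i(t)\equiv1-\alpha$, so maximal inertia is then the slowest rule up to constants.

The proof uses four lemmas. The first concerns a single meeting. Let $0<d\le\epsilon$, and let $U$ be a communicating set of size $k\ge2$. Write $\bar x$ for the mean opinion in $U$. For $i\in U$ let $\bar x_i$ be the mean opinion in $U\setminus\{i\}$, and put $z_i^+=\max\{x_i,\bar x_i\}$, $z_i^-=\min\{x_i,\bar x_i\}$. Call $U$ \emph{low} if $\bar x\le\max x-d/4$, and \emph{high} if $\bar x\ge\min x+d/4$. Say that $U$ \emph{shortens} the ordered pair $(i,j)$ if $i\in U$ and $U$ is low, or if $j\in U$ and $U$ is high.

\begin{lem}\label{lem:meet}
\begin{enumerate}
\item[(a)] $(1-\alpha)z_i^-+\alpha\bar x\le\tilde x_i\le(1-\alpha)z_i^++\alpha\bar x$ for $i\in U$.
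\item[(b)] If $\varphi\ge0$ is convex on $[\min x,\max x]$, then
\[\sum_{i\in U}\max\{\varphi(x_i),\varphi(\bar x_i)\}\le2\sum_{i\in U}\varphi(x_i).\]
If $k\ge3$ and $\sqrt\varphi$ is convex, the factor $2$ can be replaced by $7/4$.
\item[(c)] For $i\ne j$, at least half of the $k$-sets that intersect $\{i,j\}$ shorten $(i,j)$. These include all $k$-sets containing both $i$ and $j$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) follows from \eqref{model1} and $z_i^-\le\bar x\le z_i^+$.

Jensen's inequality gives $\sum\varphi(\bar x_i)\le\sum\varphi(x_i)$, hence the first claim of (b). For the second, write $\sqrt{\varphi(x_i)}=\bar v+v_i$ with $\sum v_i=0$. Then $\sqrt{\varphi(\bar x_i)}\le\bar v-v_i/(k-1)$. So $\varphi(\bar x_i)$ exceeds $\varphi(x_i)$ only if $v_i<0$, and then by at most $(\bar v+|v_i|/2)^2-(\bar v-|v_i|)^2\le3\bar v|v_i|$. The total excess is at most
$\frac32\bar v\sum|v_i|\le\frac34\sum(\bar v^2+v_i^2)=\frac34\sum\varphi(x_i)$.

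For (c), every set is low or high, so a set containing $i$ and $j$ shortens $(i,j)$. The other sets come in couples $S\cup\{i\}$, $S\cup\{j\}$. If the mean opinion in $S$ is at most the midpoint of $[\min x,\max x]$, then $S\cup\{i\}$ is low. Otherwise $S\cup\{j\}$ is high.
\end{proof}

Roughly, a long pair of agents that is touched by a meeting is destroyed at least half of the time, and is otherwise at most doubled. For $k\ge3$ the factor $7/4$ leaves a margin, which gives the next lemma.

\begin{lem}\label{lem:large}
If $\delta=0$, $\kappa>0$ and $d_\V(0)\le\epsilon$, then every inertia rule satisfies
$\E d_\V(t)\le2\exp\{-c\alpha\kappa t/(n\Lambda)\}\,d_\V(0)$.
\end{lem}

\begin{proof}
Put $q=K_0\Lambda/\alpha$ and $\eta=4e^{-\alpha q/6}$. Since $\alpha\le1/n$ and $\Lambda\ge1$, a large absolute constant $K_0$ ensures
\[
\eta\le e^{-\Lambda}/200,\qquad n^3\,0.9^q\le e^{-\Lambda}/200,\qquad n^{2/q}\le2 .
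\]
Let $\Phi(x)=\sum_{i,j}(x_i-x_j)_+^q$, so that $d^q\le\Phi(x)\le n^2d^q$. We may assume $d>0$.

Suppose $U$ is low, $i\in U$ and $j\notin U$. If $z_i^+-x_j\le0.9d$, then $\tilde x_i-x_j\le0.9d$. Otherwise $\bar x-x_j\le\frac34d\le\frac56(z_i^+-x_j)$, and Lemma \ref{lem:meet}(a) gives $\tilde x_i-x_j\le(1-\alpha/6)(z_i^+-x_j)$. The case of a high set with $j\in U$, $i\notin U$ is symmetric. For $i,j\in U$ we have $\tilde x_i-\tilde x_j\le(1-\alpha)(z_i^+-z_j^-)$. Applying Lemma \ref{lem:meet}(b) to each index that runs over $U$, we get
\[
\Phi(\tilde x)\le\sum_{i,j}M_{ij}(x_i-x_j)_+^q+n^2\,0.9^q\,\Phi(x).
\]
Here $M_{ij}=1$ if $U$ misses $\{i,j\}$, and $M_{ij}=\eta$ if $U$ shortens $(i,j)$. Otherwise $M_{ij}=2$ for $k=2$ and $M_{ij}=7/4$ for $k\ge3$.

A uniform $k$-set intersects $\{i,j\}$ with probability between $k/n$ and $2k/n$. By Lemma \ref{lem:meet}(c), the mean of $M_{ij}$ is at most $1+2\eta/n$ for $k=2$, and at most $1-k/(10n)$ for $k\ge3$. As $(p_2+\kappa)e^{-\Lambda}\le\kappa$,
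\[
\frac{\E\Phi(\tilde x)}{\Phi(x)}\le1-\frac\kappa{10n}+\frac{2\eta p_2}n+(p_2+\kappa)n^2\,0.9^q\le1-\frac\kappa{16n}.
\]
Now iterate and use $\E d_\V(t)\le(\E\Phi(x(t)))^{1/q}$.
\end{proof}

For pairs there is no such margin. Contraction comes from two weaker effects: extreme agents sometimes meet others on their own side, and their number fluctuates. The following potential captures both. Let
\[
\phi(s)=0\quad(s\le0),\qquad\phi(s)=\Big(\frac s{1-s}\Big)^7\quad(0<s<1),\qquad\phi(s)=\infty\quad(s\ge1),
\]
and for $u>0$ define
\[
W_r(x)=\frac1n\sum_{i\ne j}\phi\Big(\frac{x_i-x_j-r}u\Big),\qquad
\Psi_u(x)=\inf_{r\in\mathbb R}e^{r/(2u)}\sqrt{1+W_r(x)} .
\]
Since $W_r=\infty$ for $r\le d-u$ and $W_d=0$,
\begin{equation}\label{sandwich}
e^{(d-u)/(2u)}\le\Psi_u(x)\le e^{d/(2u)}.
\end{equation}
We include the noise in the next lemma for later use.

\begin{lem}\label{lem:psi}
There are absolute constants $c>0$ and $C_0\ge8$ with the following property. If $p_2>0$, $u>0$, $d\le\epsilon$ and $C_0\delta n^{3/4}/\sqrt{p_2}\le u\le\alpha d/4$, then every inertia rule satisfies
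\[\E\Psi_u(x')\le(1-cp_2n^{-3/2})\Psi_u(x).\]
\end{lem}

\begin{proof}
\emph{Step 1: the minimizer.} The infimum defining $\Psi_u(x)$ is attained at some $r>d-u>d/2$. We keep this $r$ fixed. Put $s_{ij}=(x_i-x_j-r)/u$, define $\tilde s_{ij}$ likewise, and write $W,\tilde W,W'$ for the values of $W_r$ at $x,\tilde x,x'$. The derivative in $r$ vanishes, and $\phi'=7\phi/(s(1-s))\ge28\phi$. Hence
\begin{equation}\label{foc}
\frac1n\sum_{i\ne j}\phi'(s_{ij})=1+W,\qquad W\le\frac1{27}.
\end{equation}
For $0<s<1$ let $Y(s)$ be the number of pairs with $s_{ij}>s$, and set
\[
D=\int_0^1\phi'(1+\phi)\,(Y/n)^{3/2}\,ds .
\]
On $(0,1)$ we have
\[
\phi'=\frac{7s^6}{(1-s)^8},\qquad\phi''=\frac{14s^5(3+s)}{(1-s)^9},\qquad
\phi''+\phi'''\le\frac{Cs^4}{(1-s)^{10}}\le C\big(\phi'(1+\phi)\big)^{2/3}.
\]
So for $a=1,2$, H\"older's inequality gives $\frac1n\sum\phi^{(a)}(s_{ij})=\int_0^1\phi^{(a+1)}\,(Y/n)\,ds\le CD^{2/3}$. With \eqref{foc} this yields
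\begin{equation}\label{holder}
D\ge c,\qquad\frac1n\sum_{i\ne j}\phi''(s_{ij})\le CD .
\end{equation}

\emph{Step 2: a meeting of any size $k\ge2$.} If $U$ shortens $(i,j)$, Lemma \ref{lem:meet}(a) gives $\tilde x_i-\tilde x_j\le d-\alpha d/4<r$, so $\tilde s_{ij}<0$. By Lemma \ref{lem:meet}(b), $\tilde W\le\frac1n\sum M_{ij}\phi(s_{ij})$, where $M_{ij}=1$ if $U$ misses $\{i,j\}$, $M_{ij}=0$ if $U$ shortens $(i,j)$, and $M_{ij}=2$ otherwise. The same bound holds for the convex function $\phi''$ in place of $\phi$. Using Lemma \ref{lem:meet}(c), we obtain
\begin{equation}\label{anyk}
\E\big[\tilde W\,\big|\,|U|=k\big]\le W,\qquad\sum\phi''(\tilde s_{ij})\le2\sum\phi''(s_{ij}).
\end{equation}

\emph{Step 3: a meeting of two agents.} Let $H$ be the set of agents at or above the midpoint of $[\min x,\max x]$, and let $L=\V\setminus H$. Only terms with $i\in H$, $j\in L$ contribute to $W$. Let $w_v$ be the sum of the terms of $W$ that involve agent $v$, so that $\sum_Hw_v=\sum_Lw_v=W$.

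If the meeting pair $\{i,l\}$ lies in $H$ or in $L$, both new opinions lie between the old ones. Then $\tilde W-W\le\Delta_{il}:=|w_i-w_l|$. If $i\in H$ and $l\in L$, the pair is both low and high, so all terms involving $i$ or $l$ vanish. Then $\tilde W-W=\Delta_{il}:=-(w_i+w_l-\phi(s_{il})/n)$. In both cases $|w_i-w_l|\le|\Delta_{il}|\le W$.

Let $\sum'$ run over unordered pairs inside $H$ or inside $L$. We have $\sum'(w_i+w_l)=(n-2)W$, and the $\Delta_{il}$ of the mixed pairs add up to $-(n-1)W$. Therefore, summing over all unordered pairs,
\begin{equation}\label{AB}
\sum\Delta_{il}=-A,\qquad\sum\Delta_{il}^2\ge B-4W^2\ge B-A,
\end{equation}
where $A=W+2\sum'\min\{w_i,w_l\}$ and $B=n\sum_vw_v^2$.

To bound $A$ and $B$, consider the bipartite graph whose edges are the $Y(s)$ pairs with $s_{ij}>s$. Let $\rho_v(s)$ be its degrees and $Q(s)=\sum_v\rho_v(s)^2\ge2Y(s)$. List $H$ by decreasing opinion and $L$ by increasing opinion. The edges then form a Young diagram. View it as a union $\mathcal Y$ of unit squares in the positive quadrant. Among subsets of the quadrant with area $Y$, the triangle $\{\sigma_1+\sigma_2\le\sqrt{2Y}\}$ minimizes the integral of $\sigma_1+\sigma_2$. Thus
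\[
Q=2\iint_{\mathcal Y}(\sigma_1+\sigma_2)\,d\sigma_1d\sigma_2\ge\tfrac23(2Y)^{3/2}\ge Y^{3/2}.
\]
Next, $w_v=\frac1n\int_0^1\phi'\rho_v\,ds$. The neighborhoods on each side are nested in an order that does not depend on $s$. So $\min\{w_i,w_l\}=\frac1n\int_0^1\phi'\min\{\rho_i,\rho_l\}\,ds$, and counting common neighbors gives $2\sum'\min\{\rho_i,\rho_l\}=Q-2Y$. Since each $\rho_v$ is nonincreasing, we also have $(\int\phi'\rho_v)^2\ge2\int\phi\phi'\rho_v^2$. It follows that
\[
A=\frac1n\int_0^1\phi'(Q-Y)\,ds\ge\frac1{2n}\int_0^1\phi'Q\,ds,\qquad B\ge\frac2n\int_0^1\phi\phi'Q\,ds,
\]
and hence $A+B\ge\sqrt n\,D/2$.

Apply $\sqrt{1+z}\le1+z/2-z^2/16$, valid for $|z|\le1$, to $z=\Delta_{il}/(1+W)$. By \eqref{AB},
\begin{equation}\label{pairdrift}
\E\bigg[\sqrt{\frac{1+\tilde W}{1+W}}\ \bigg|\ |U|=2\bigg]\le1-\binom n2^{-1}\Big(\frac A4+\frac{B-A}{64}\Big)\le1-\frac D{64\,n^{3/2}}.
\end{equation}

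\emph{Step 4: the noise.} Projection onto $[0,1]$ does not increase $W_r$, so we may omit it. The noise changes $\tilde s_{ij}$ by a zero-mean amount of modulus at most $\eta=2\delta/u\le n^{-3/4}/4$. By \eqref{foc}, $\phi'(\max s_{ij})\le2n$. A meeting does not increase the diameter, so $1-\tilde s_{ij}\ge\frac12n^{-1/8}\ge2\eta$ for all pairs. Treating $\tilde s_{ij}\ge\eta$ and $\tilde s_{ij}<\eta$ separately, we get $\phi''(\tilde s_{ij}+\eta)\le C\phi''(\tilde s_{ij})+C\eta^5$. Taylor's formula, \eqref{anyk}, \eqref{holder} and $n\eta^5\le1$ now give
\[\E[W'\mid\tilde x]\le\tilde W+C\eta^2D .\]
Combine this with \eqref{anyk}, \eqref{pairdrift} and the concavity of the square root:
\[
\frac{\E\Psi_u(x')}{\Psi_u(x)}\le\E\sqrt{\frac{1+W'}{1+W}}\le1-\Big(\frac{p_2}{64\,n^{3/2}}-\frac{C\delta^2}{u^2}\Big)D .
\]
For large $C_0$ the bracket is at least $p_2n^{-3/2}/128$. Since $D\ge c$, the lemma follows.
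\end{proof}

For the partisan rule we need a potential that decreases slowly. We use the expected best value in a random sample of about $\sqrt n$ members of a party. Samples of this kind are in the spirit of the ancestral duality of \cite{GSW}.

Fix a party, let $N$ be its size, and put $m=\lceil\sqrt n\,\rceil$. For a vector $y$ indexed by the party, let $\bar y$ be its mean and $y_{(1)}\ge\dots\ge y_{(N)}$ its ordered entries. For $u\ge0$ define
\[
F_u(y)=\E\max_{1\le s\le m}(y_{I_s}+u\zeta_s).
\]
Here all $I_s,\zeta_s$ are independent and $I_s$ is uniform on the party. The variable $\zeta_s$ equals $1$ with probability $1/2$, and is otherwise uniform on $[0,1]$. The function $F_u$ is convex and nondecreasing, commutes with adding a constant, and satisfies $\bar y\le F_u(y)\le y_{(1)}+u$.

Given $h\ge0$, an \emph{ideal meeting} of a uniform pair in $\V$ changes $y$ to $\hat y$ as follows. If both agents belong to the party, both receive the larger of their two values. If exactly one does, its value decreases by $h$. Nothing else changes.

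\begin{lem}\label{lem:ratchet}
There are absolute constants $c_1,C_1>0$ such that, for all $y$ and all $u,h\ge0$,
\[
\E F_u(\hat y)-F_u(y)\ge-\frac{C_1h}{n^{3/2}}+\frac{c_1}n\big(y_{(m)}-y_{(7m)}-u-h\big)_+ .
\]
\end{lem}

The proof is in the Appendix. To pass from ideal to actual meetings, put
\[G_u(y)=F_u(y)+Kn^{-1/2}\bar y,\qquad K=10+8C_1 .\]
Suppose that a meeting of two members $i,l$ produces $\tilde y_i,\tilde y_l\ge\max\{y_i,y_l\}-\alpha|y_i-y_l|$. The sample contains $i$ or $l$ with probability at most $2m/N$, and $\alpha\le1/n$. So $F_u(\tilde y)\ge F_u(\hat y)-5n^{-3/2}|y_i-y_l|$. Meanwhile $\bar y$ increases by at least $(1-2\alpha)|y_i-y_l|/N\ge|y_i-y_l|/n$. Hence
\begin{equation}\label{inside}
G_u(\tilde y)-G_u(y)\ge F_u(\hat y)-F_u(y)+\tfrac K2n^{-3/2}|y_i-y_l| .
\end{equation}
If instead a member $i$ meets an outsider and $\tilde y_i\ge y_i-h$, then
\begin{equation}\label{across}
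G_u(\tilde y)-G_u(y)\ge F_u(\hat y)-F_u(y)+\frac K{N\sqrt n}(\tilde y_i-y_i).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
(i) Suppose $p_2>0$ and $d_\V(0)>0$, and take $u=\alpha d_\V(0)/8$. Lemma \ref{lem:psi} applies as long as $d_\V(t)>d_\V(0)-2u$. Since the diameter is nonincreasing, \eqref{sandwich} gives
\[
\PP\{d_\V(t_0)>d_\V(0)-2u\}\le e^{3/2}(1-cp_2n^{-3/2})^{t_0}\le\tfrac12
\]
for $t_0=\lceil Cn^{3/2}/p_2\rceil$. Thus $\E d_\V(t_0)\le(1-\alpha/8)d_\V(0)$. Repeating this conditionally on successive blocks of $t_0$ steps, we obtain
$\E d_\V(t)\le2\exp\{-c\alpha p_2n^{-3/2}t\}\,d_\V(0)$. The better of this bound and Lemma \ref{lem:large} proves (i).

(ii) Let $y^+=(x_i)_{i\in\V_+}$, $y^-=(-x_i)_{i\in\V_-}$ and $J(x)=G_0(y^+)+G_0(y^-)$. Let $\mu$ be the mean opinion of $\V_+$ minus that of $\V_-$, and let $R$ be the sum of the diameters of the two parties. Then
\begin{equation}\label{Jbounds}
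(1+Kn^{-1/2})\mu\le J(x)\le(1+Kn^{-1/2})d,
\end{equation}
with equality at the initial state. Suppose that $J(x)>0$.

First condition on $|U|=2$. For $i\in\V_+$ and $j\in\V_-$ we have $x_i-x_j\le\mu+R$. So \eqref{inside} and \eqref{across} apply to both parties with $h=\alpha(\mu_++R)$. Within a party, the sum of $|y_i-y_l|$ over pairs is at least $N-1$ times its diameter, and $(N-1)/\binom n2\ge1/(2n)$. The mixed pairs contribute exactly $-2\alpha\mu/(n-1)$ to the expected change of $\mu$. By Lemma \ref{lem:ratchet},
\[
\E[J(\tilde x)\mid|U|=2]-J(x)\ge-\frac{2C_1\alpha(\mu_++R)}{n^{3/2}}+\frac{KR}{4n^{5/2}}-\frac{2K\alpha\mu}{(n-1)\sqrt n}\ge-\frac{C\alpha}{n^{3/2}}J(x).
\]
The last step uses $\alpha\le1/n$, $K\ge8C_1$ and $\mu_+\le J(x)$.

Next condition on $|U|=k\ge3$. All inertias equal $1-\alpha$, so the conditional mean of $\tilde x$ is $(1-\frac{\alpha k}{n-1})x$ plus a constant vector. The function $J$ is convex, positively homogeneous and invariant under adding constant vectors. By Jensen's inequality, $\E[J(\tilde x)\mid|U|=k]\ge(1-\frac{\alpha k}{n-1})J(x)$.

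Together these give $\E J(\tilde x)_+\ge(1-C\Gamma)J(x)_+$, which is trivially true also when $J(x)\le0$. Since $\Gamma\le\alpha\le1/n$, we have $1-C\Gamma\ge e^{-2C\Gamma}$. Iteration and \eqref{Jbounds} prove (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:half}]
By (i) and Markov's inequality, $\PP\{T>t\}\le4e^{-c\gamma t}$. In the setting of (ii), Markov's inequality applied to $d_\V(0)-d_\V(t)$ gives $\PP\{T\le t\}\le2C\Gamma t$. So the supremum lies between $c/\Gamma$ and $C/\gamma$.
\end{proof}

\subsection{The largest response to noise for pairwise meetings}

Let $\tau=\inf\{t\ge0:d_\V(t)>\epsilon\}$ be the first time at which the group is not synchronized.

\begin{thm}\label{thm:noise}
Let $p_2=1$, $n\ge n_0$ and $0<\delta\le c_0n^{-3/4}$, where $c_0>0$ depends only on the law of $\omega$. Let $C_0$ be the absolute constant of Lemma \ref{lem:psi}.
\begin{enumerate}
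\item[(i)] If $\epsilon=1$, then for every initial state
\[
c\min\Big\{1,\frac{\delta n^{3/4}}\alpha\Big\}\le\sup_{\text{inertia rules}}\ \limsup_{t\to\infty}\E d_\V(t)\le C\min\Big\{1,\frac{\delta n^{3/4}}\alpha\Big\}.
\]
\item[(ii)] If $\delta\le\alpha\epsilon n^{-3/4}/(8C_0)$ and $d_\V(0)\le\epsilon/2$, then every inertia rule satisfies
\[
\PP\{\tau\le t\}\le3(t+1)\exp\Big\{-\frac\epsilon{4C_0\delta n^{3/4}}\Big\}\le3(t+1)e^{-2n},\qquad t\ge0.
\]
\item[(iii)] If $\epsilon\le1/2$ and $\delta\ge C\alpha\epsilon n^{-3/4}$, then the partisan rule satisfies $\E\tau\le Cn^{3/4}/\delta$ for every initial state.
\end{enumerate}
\end{thm}

Parts (i) and (iii) require showing that a party converts zero-mean noise into outward motion. This is where the perturbations $u\zeta_s$ in $F_u$ are used.

\begin{lem}\label{lem:gain}
Let $0<\delta\le u/2$ and $y_{(m)}-y_{(7m)}\le3u$, and let $\tilde y$ differ from $y$ in at most two coordinates. Let $\nu_i=\theta_i\xi_i$, where the $\theta_i$ are constants with $1/4\le|\theta_i|\le1$. Then
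\[\E F_u(\tilde y+\nu)\ge F_u(\tilde y)+c\delta^2/u .\]
\end{lem}

\begin{proof}
Divide the ranks $m+1,\dots,7m$ of $y$ into six consecutive blocks of size $m$. In one block the values differ by at most $u/2$. Let $Z$ consist of the $7m$ highest ranked agents and the changed coordinates. Consider the event that exactly two of $I_1,\dots,I_m$ fall in $Z$, and that these are distinct unchanged members of that block. Its probability is at least
\[
\binom m2\frac{(m-2)(m-3)}{N^2}\Big(1-\frac{7m+2}N\Big)^{m-2}\ge c .
\]
Call the two agents $i$ and $l$, where $i$ has the higher rank. Require also that the perturbation $\zeta_s$ attached to $l$ equals $1$, which halves the probability. Off the resulting event, the noise does not decrease the expected maximum, by Jensen's inequality.

On the event, condition on the indices and on all perturbations except that of $i$. By Jensen's inequality we may discard all noises except $\nu_i$. The maximum $M$ of the other $m-1$ perturbed values satisfies $y_i+u/2\le M\le y_i+u$. The function $\chi(z)=\E\max\{M,z+u\zeta\}$, with $\zeta$ the remaining perturbation, is convex. It has $\chi''=1/(2u)$ on $(M-u,M)$, an interval containing $(y_i,y_i+u/2)$. With $\chi'$ the right derivative, we therefore have
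\[
\chi(y_i+\nu_i)\ge\chi(y_i)+\chi'(y_i)\nu_i+(\nu_i)_+^2/(4u).
\]
Finally $\E\nu_i=0$, and $\E(\nu_i)_+^2\ge c\delta^2$ because $\omega$ takes both signs.
\end{proof}

To deal with the endpoints of $[0,1]$ we change coordinates. Let $g(z)=-\frac12(1-z)_+^2$, and now put
\[
y_i^+=g(x_i)\ \ (i\in\V_+),\qquad y_i^-=g(1-x_i)\ \ (i\in\V_-),\qquad J_u(x)=G_u(y^+)+G_u(y^-).
\]
For $u\le1$ we have $|J_u|\le C$.

\begin{lem}\label{lem:drift}
Let $p_2=1$, $0<u=\delta n^{3/4}\le c_0$ and $d\le\epsilon$. If $c_0$ is small enough, the partisan rule satisfies
\[
\E J_u(x')-J_u(x)\ge n^{-3/2}\big(cu-C\alpha d-Cu\,I_{\{d>1/2\}}\big).
\]
\end{lem}

\begin{proof}
The function $g$ is concave, nondecreasing, and $1$-Lipschitz on $[0,1]$. So \eqref{inside} and \eqref{across} apply with $h=\alpha d$. By Lemma \ref{lem:ratchet}, each party satisfies
\begin{equation}\label{meetgain}
\E G_u(\tilde y)-G_u(y)\ge-C\alpha d\,n^{-3/2}+\frac{c_1}n\big(y_{(m)}-y_{(7m)}-u-\alpha d\big)_+ .
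\end{equation}
Moreover $g(z_{[0,1]})\ge g(z)$, and $g'$ is $1$-Lipschitz. Hence
\[
y_i'\ge\tilde y_i+\theta_i\xi_i-\delta^2/2,\qquad\theta_i=1-\tilde x_i\ \text{ on }\V_+,\qquad\theta_i=-\tilde x_i\ \text{ on }\V_- .
\]
The terms $-\delta^2/2$ lower $J_u$ by at most $2\delta^2=2u^2n^{-3/2}$. By convexity, the terms $\theta_i\xi_i$ do not lower the expectation of $G_u$ for either party.

Suppose $d\le1/2$ and $\alpha d\le u$. Then $\max x\le3/4$ or $\min x\ge1/4$. So one party has $|\theta_i|\ge1/4$ for all its members, whichever pair meets. If $y_{(m)}-y_{(7m)}>3u$ in that party, the last term of \eqref{meetgain} is at least $c_1u/n$. Otherwise Lemma \ref{lem:gain} gives a gain of $c\delta^2/u=cun^{-3/2}$. Consequently, for some $c_2>0$ and in all cases,
\[
\E J_u(x')-J_u(x)\ge n^{-3/2}\big(c_2u\,I_{\{d\le1/2,\ \alpha d\le u\}}-C\alpha d-2u^2\big).
\]
Take $c_0\le\min\{1,c_2/4\}$ and use $uI_{\{\alpha d>u\}}\le\alpha d$.
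\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noise}]
First consider any inertia rule, and put $u=C_0\delta n^{3/4}$. If $4u/\alpha\le d\le\epsilon$, Lemma \ref{lem:psi} applies. If $d<4u/\alpha$, then $d(x')\le d+2\delta\le4u/\alpha+u$. By \eqref{sandwich}, whenever $d\le\epsilon$,
\begin{equation}\label{foster}
\E\Psi_u(x')\le(1-cn^{-3/2})\Psi_u(x)+e^{2/\alpha+1/2}.
\end{equation}
For $\epsilon=1$ this holds at all times, so $\limsup_t\E\Psi_u(x(t))\le Cn^{3/2}e^{2/\alpha}$. Jensen's inequality, \eqref{sandwich} and $1/\alpha\ge n$ give
\[
\limsup_{t\to\infty}\E d_\V(t)\le u+2u\big(2/\alpha+\log(Cn^{3/2})\big)\le Cu/\alpha .
\]
As $d_\V(t)\le1$, this proves the upper bound in (i).

In (ii) we have $2n\le2/\alpha\le\epsilon/(4u)$ and $\Psi_u(x(0))\le e^{\epsilon/(4u)}$. So \eqref{foster} yields $\E\Psi_u(x(t\wedge\tau))\le(t+1)e^{\epsilon/(4u)+1/2}$. On $\{\tau\le t\}$ we have $\Psi_u(x(\tau))\ge e^{\epsilon/(2u)-1/2}$. Markov's inequality proves (ii).

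Now consider the partisan rule, and put $u=\delta n^{3/4}$. For $\epsilon=1$, sum the inequality of Lemma \ref{lem:drift} over time. Since $J_u$ is bounded and $I_{\{d>1/2\}}\le2d$,
\[
\liminf_{t\to\infty}\frac1t\sum_{s<t}\E d_\V(s)\ge\frac{cu}{\alpha+u}.
\]
This proves the lower bound in (i). Under the assumptions of (iii), Lemma \ref{lem:drift} gives a drift of at least $cun^{-3/2}$ at all times before $\tau$. Hence $cun^{-3/2}\,\E(t\wedge\tau)\le C$ for every $t$, and (iii) follows.
\end{proof}

\begin{rem}
Part (iii) includes an initial state of exact consensus. In that case the whole disagreement is built from zero-mean noise, although every meeting brings its two participants closer together.
\end{rem}

\section{Illustrative examples}\label{sec:ex}

\emph{Maximal inertia.} Let $p_2=1$, $\epsilon=1$ and $\alpha_i(t)\equiv1-\alpha$. We use the standard quadratic calculation for gossip \cite{Boyd}. Put $\Sigma(x)=\frac1n\sum_{i<j}(x_i-x_j)^2$, so that $d^2/2\le\Sigma\le nd^2/4$. A meeting of $i$ and $j$ lowers $\Sigma$ by $2\alpha(1-\alpha)(x_i-x_j)^2$. Thus
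\[
\E\Sigma(x')\le\Big(1-\frac{4\alpha(1-\alpha)}{n-1}\Big)\Sigma(x)+n\delta^2\le\Big(1-\frac{4\alpha}n\Big)\Sigma(x)+n\delta^2 .
\]
For $\delta=0$ this gives $\E d_\V(t)\le\sqrt n\,e^{-2\alpha t/n}d_\V(0)$. This rate exceeds that of the partisan rule by a factor of order $\sqrt n$. For $\delta>0$ it gives $\limsup_t\E d_\V(t)\le\delta n/\sqrt\alpha$, which is smaller than $\delta n^{3/4}/\alpha$ by a factor of at least $n^{1/4}$.

\emph{The two extreme classes.} The following heuristic is not used in the proofs, but it explains the exponents. Under ideal meetings with $h>0$, let $a$ and $b$ count the agents who still hold the most radical initial value of their party. Recruitment raises $a$ with probability proportional to $a(|\V_+|-a)$. Meetings with the other party lower it with probability proportional to $a|\V_-|$. Whatever the party sizes are, the expected change of $ab$ in one step is
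\[-ab(a+b-1)\Big/\binom n2 .\]
Thus enlarging one party helps its own extreme class as much as it harms the other. With equal parties, both classes are nearly critical branching processes with competition, and they last about $\sqrt n$ meetings per agent, as in \cite{IGSW}. That is $n^{3/2}$ steps, and each extinction costs about $\alpha d$. Over this time the noise moves an opinion by about $\delta n^{3/4}$. The two effects balance at $d\approx\delta n^{3/4}/\alpha$.

\section{Conclusions and discussions}\label{sec:con}

We have measured how far the free inertial coefficients of the asynchronous model can obstruct agreement, for large $n$ and in the range $\alpha\le1/n$ of \cite{SWCS}. With pairwise meetings the slowest contraction rate has order $\alpha n^{-3/2}$. For $\epsilon\le1/2$, the noise that a synchronized group withstands under every rule has order $\alpha\epsilon n^{-3/4}$. One memoryless rule attains both. When all meetings have at least three participants, adaptation changes the slowest rate by at most a constant factor.

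Some questions remain open. For mixtures with $p_2/\sqrt n\ll\kappa\ll p_2$, our two bounds on the rate differ by a logarithm. Our lower bounds use $\alpha\le1/n$, so they do not cover fixed $\alpha$ as $n\to\infty$. Finally, for $\epsilon<1$, Theorem \ref{thm:noise} concerns only the first loss of synchronization. It makes no claim about how long adaptive inertia can keep the group apart afterwards.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Lemma \ref{lem:ratchet}]
Let $N'=n-N$, so that $|N-N'|\le1$. For a level $\ell\in\mathbb R$ put
\[
\psi_i(\ell)=\PP\{y_i+u\zeta_1>\ell\},\qquad b(\ell)=\frac1N\sum_i\psi_i(\ell),\qquad f(b)=1-(1-b)^m .
\]
We abbreviate $b=b(\ell)$ and $b_h=b(\ell+h)\le b$. The maximum defining $F_u(y)$ exceeds $\ell$ with probability $f(b)$. Hence
\begin{equation}\label{levels}
\E F_u(\hat y)-F_u(y)=\binom n2^{-1}\int_{\mathbb R}S(\ell)\,d\ell,\qquad S(\ell)=\sum_{\text{pairs}}\big(f(b+\Delta)-f(b)\big),
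\end{equation}
where $\Delta$ is the change of $b$ caused by the pair. For two members $i,l$ we have $\Delta=|\psi_i-\psi_l|/N$. For a member $i$ and an outsider, $\Delta=-(\psi_i(\ell)-\psi_i(\ell+h))/N$.

Each $\psi_i$ lies in $\{0\}\cup[1/2,1]$, so $\min\{\psi_i,\psi_l\}\le2\psi_i\psi_l$. Therefore
\begin{align*}
\sum\Delta&=(N-1)b-\frac2N\sum_{i<l}\min\{\psi_i,\psi_l\}-N'(b-b_h)\ge N'b_h-2Nb^2-2b,\\
\sum\Delta^2&\le\frac1N\sum|\Delta|\le\frac{n-1}N\,b\le2b .
\end{align*}
If $b\le1/2$, then $|f''|\le Cmf'(b)$ at all points of $[0,1]$ within $1/N$ of $b$. Since $m^2\le CN'$, Taylor's formula gives an absolute $C_2\ge1$ with
\begin{equation}\label{Slow}
S(\ell)\ge N'f'(b)\big(b_h-C_2b(b+1/m)\big)\qquad\text{if }b\le1/2 .
\end{equation}
Put $b_0=1/(8C_2)$, and take $n_0$ so large that $1/m\le b_0$, $7m/N\le b_0$ and $N'f'(b_0/2)\le1$.

\emph{Levels with $b>b_0$.} Discarding the positive terms, we get $S(\ell)\ge-N'f'(b_0/2)(b-b_h)\ge-(b-b_h)$. As $\int_{\mathbb R}(b-b_h)\,d\ell=h$, these levels contribute at least $-h$ to $\int S$.

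\emph{Levels with $b\le b_0$.} Call such a level \emph{steep} if $b_h<b/2$. At a level that is not steep, $C_2b(b+1/m)\le b/4\le b_h/2$. Write $a=mb$, so that $f'(b)\le2me^{-a}$. Then \eqref{Slow} gives
\[
S(\ell)\ge\tfrac12N'f'(b)b_h-C\sqrt n\,(a^2+a)e^{-a}I_{\{\ell\text{ is steep}\}} .
\]
For $j\in\mathbb Z$, the steep levels with $2^j<a\le2^{j+1}$ lie in an interval of length $h$. Indeed, if $\ell$ is one of them and $\ell'\ge\ell+h$, then $mb(\ell')<mb(\ell)/2\le2^j$. So the integral of the negative term is at least
\[
-C\sqrt n\,h\sum_{j\in\mathbb Z}(4^{j+1}+2^{j+1})e^{-2^j}\ge-C\sqrt n\,h .
\]
Finally, let $y_{(7m)}+u\le\ell<y_{(m)}-h$. Then $b\le7m/N\le b_0$ and $b_h\ge m/N$, so
\[f'(b)b_h\ge\frac{m^2}N\Big(1-\frac{7m}N\Big)^{m-1}\ge c .\]
Altogether $\int S\,d\ell\ge-C\sqrt n\,h+cn\,(y_{(m)}-y_{(7m)}-u-h)_+$, and \eqref{levels} completes the proof.
\end{proof}

\end{document}
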